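# Exact Approximation Thresholds for Metric SDN Controller Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Placing more SDN controllers at the network edge shortens management delay but increases the traffic that keeps the controllers synchronized. Qin, Poularakis, Iosifidis and Tassiulas modeled this tradeoff as a cubic minimization problem and approximated the savings relative to a worst-case placement. We determine how well the cost itself can be approximated when each type of cost is a metric, as shortest-path costs are. There are two thresholds, $3$ and $\rho_*=\xi^2\approx1.571$, where $\xi^2=1+2e^{-\xi}$. Every ratio above $3$ is achievable in randomized polynomial time. Every ratio above $\rho_*$ is achievable in randomized time $N^{O(\log N)}$ on $N$ nodes. Every ratio below $\rho_*$ is NP-hard, and every ratio below $3$ needs time $N^{(\log N)^{1-o(1)}}$ under the randomized Exponential Time Hypothesis. If the load-dependent costs are uniform, the same statements hold with $2$ in place of $3$.**

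## I. Introduction

### A. Motivation

An operator of an SDN-enabled edge network must decide how many controllers to run and where. The measurements of Qin et al. [1] identify three costs of this decision. Each node communicates with its controller. Each pair of controllers exchanges messages at a constant rate. Each controller also sends its peers updates in proportion to its load. The edge controller placement (ECP) problem asks to minimize a weighted sum of the three.

The guarantee in [1] concerns *savings*. If the load-dependent costs are uniform, a greedy algorithm recovers half of the difference between an upper bound on the cost and the optimum. That upper bound can be arbitrarily larger than the optimum, so the guarantee gives no approximation ratio for the cost.

Three features separate ECP from ordinary facility location:

1) *Quadratic opening costs*: The price of a controller depends on where all the others are. Preserving the probability of opening each one does not preserve the cost.
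2) *Load-dependent costs*: The best controller for a node need not be the nearest one.
3) *Several metrics*: A path with few hops may be slow, so delay and overhead need not be related.

This leaves the question: *how close to the best balance of delay and overhead can an efficient algorithm come?*

### B. Methodology and Contributions

We answer this question for metric costs. Let $\xi=1.2534\ldots$ be the positive root of $\xi^2=1+2e^{-\xi}$, and let $\rho_*=\xi^2=1.5710\ldots$

TABLE I: COMPLEXITY OF APPROXIMATING METRIC ECP WITHIN A FIXED RATIO $\rho$.

| Ratio | General load-dependent costs | Uniform load-dependent costs |
|---|---|---|
| $\rho<\rho_*$ | NP-hard | NP-hard |
| $\rho_*<\rho<2$ | quasi-polynomial | quasi-polynomial |
| $2<\rho<3$ | quasi-polynomial | polynomial |
| $\rho>3$ | polynomial | polynomial |

All algorithms are randomized. "Quasi-polynomial" means that time $N^{O(\log N)}$ suffices, and that time $N^{(\log N)^{1-o(1)}}$ is necessary under the randomized Exponential Time Hypothesis (ETH). We make no claim about ratios exactly equal to a threshold.

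The contributions are the following:

- *Rounding with Surcharges*. We extend the recent iterative rounding for $k$-median [2], [3], [4] to hosts that charge for every node they serve. A new comparison inequality shows that the surcharges lose a smaller factor than the distances. This is needed to reach $\rho_*$.
- *Concentration*. We open a small set of hosts in advance, chosen by a theorem from voting theory. The synchronization costs of all hosts can then be controlled at once.
- *Optimization Algorithms*. We obtain the upper bounds of Table I (Theorems 1 and 2). To our knowledge, no constant ratio for the cost of ECP was known before.
- *Hardness Results*. We prove the matching lower bounds (Theorems 3 and 4).

Section II gives the model and Section III the rounding procedure. Sections IV and V present the algorithms and the lower bounds. Section VI discusses related work, and Section VII concludes.

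## II. Modeling the Controller Placement Problem

We use the model of [1]. There is a set $\mathcal N$ of $N$ nodes. The set $\mathcal H$ of *hosts* consists of the nodes able to run a controller, together with the cloud $c$. A *placement* is a set $S\subseteq\mathcal H$ containing $c$.

Assigning node $n$ to controller $m$ costs $d_{nm}$. Each ordered pair of controllers $(m,l)$ costs $w^{con}_{ml}$, plus $w^{dep}_{ml}$ for every node assigned to $m$. We absorb the balancing weight $\gamma$ of [1] into $w^{con}$ and $w^{dep}$.

For $w\in\{w^{con},w^{dep}\}$, the *profile* of $S$ is the function $\pi_S^w(m)=\sum_{l\in S}w_{ml}$. With the best assignment, the cost of $S$ is

$$J(S)=\sum_{n\in\mathcal N}\min_{m\in S}\big(d_{nm}+\pi^{dep}_S(m)\big)+\sum_{m\in S}\pi_S^{con}(m).\tag{1}$$

We fix an optimal placement $S^*$ with profiles $\pi^w_*$. Its cost is $J^*=J_a^*+J^*_{dep}+J^*_{con}$, split according to the three terms of (1).

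**Definition 1:** An instance is *metric* if each of $d$, $w^{con}$, $w^{dep}$ is nonnegative, symmetric, zero on the diagonal, and satisfies the triangle inequality. The three may be unrelated. We call $w^{dep}$ *uniform* if it takes one value on all pairs of distinct hosts.

All instances below are metric, with rational costs. Running times omit a factor polynomial in the input length. We write $r_+=\max(r,0)$, $a(S)=\sum_{i\in S}a_i$ and $a(x)=\sum_i a_ix_i$.

## III. Rounding a Fractional Placement

### A. The procedure

The input consists of:

- a set of hosts with *surcharges* $g_i\ge0$;
- openings $x_i\in[0,1]$, and assignments $0\le y_{ni}\le x_i$ with $\sum_i y_{ni}=1$;
- a number $\delta\in(0,1)$, and weights $0\le p_i\le\delta$ with $p(x)\le1$.

Node $n$ has fractional costs $D_n=\sum_iy_{ni}d_{ni}$ and $G_n=\sum_iy_{ni}g_i$. Given a set $S$, it pays $\mathrm{cost}_n(S)=\min_{i\in S}(d_{ni}+g_i)$. Moving a node from host $i$ to host $h$ raises its payment by at most

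$$\ell_{ih}=(d_{ih}+g_h-g_i)_+ .$$

We use the following case of a theorem of Jiang, Munagala and Wang [5]. *If weighted voters rank a set of candidates, then for every $k\ge1$ there is a set of at most $k$ candidates such that no candidate is preferred to all its members by more than a $32/k$ fraction of the weight.*

Let host $i$ vote with weight $p_ix_i$ and rank the hosts $h$ by increasing $\ell_{ih}$. By enumeration we find a nonempty *committee* $K$ with $|K|\le33/\delta$ such that

$$\sum\Big\{p_ix_i:\ \ell_{ih}<\min_{h'\in K}\ell_{ih'}\Big\}\le\delta\quad\text{for every host }h.\tag{2}$$

The procedure runs in continuous time and keeps residual openings $z_i$, initially $x_i$. Host $h$ *rings* at rate $\tilde z_h$, which is $z_h+1/\delta$ for $h\in K$ and $z_h$ otherwise.

Given a *taper* $P\in[0,1/2]$, each host $i$ has a radius $r_i\ge0$ and fractions $q_{hi}\in[0,1]$. The fractions are a nonincreasing function of $\ell_{ih}$ and satisfy

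$$\sum_h\tilde z_hq_{hi}=1,\qquad \begin{cases}\ell_{ih}\le r_i(1-Pq_{hi})&\text{if }q_{hi}>0,\\ \ell_{ih}\ge r_i(1-Pq_{hi})&\text{if }q_{hi}<1.\end{cases}\tag{3}$$

They are chosen as follows.

- If $P>0$ and the hosts with $\ell_{ih}=0$ have total rate below one, set $q_{hi}=\min\{1,(1-\ell_{ih}/r_i)_+/P\}$. A suitable $r_i$ exists by continuity, since the total rate exceeds one.
- Otherwise, let $r_i$ be the least value of $\ell_{ih}$ at which the cumulative rate reaches one. Set $q_{hi}$ to one below $r_i$, to zero above it, and to a common fraction at $r_i$.

We use the taper function of [3], [4]:

$$P(v)=\int_0^1se^{-sv}\,ds=\frac{1-(1+v)e^{-v}}{v^2}.$$

**Algorithm 1: Rounding in mode A, B or C**

1. Set $S\leftarrow K$ and $z\leftarrow x$.
2. At time $t\ge0$, use taper $0$ in mode A and taper $P(e^{-t})$ in modes B and C.
3. When $h$ rings, add it to $S$ and set $z_i\leftarrow z_i(1-q_{hi})$ for all $i$.
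4. In mode C, finally add each host $i$ independently with probability $1-e^{-(\xi-1)x_i}$.

By (3), $\mathbb E z_i(t)=x_ie^{-t}$. Stopping step 3 after polynomial time therefore changes the output with exponentially small probability. Keeping $t$, $P$ and $z$ to polynomially many bits adds only exponentially small errors to the drift estimates in the appendices. We analyze the exact process.

### B. Guarantees

Let $\beta=1$ in modes A and B, and $\beta=\xi$ in mode C. The following lemmas are proved in the appendices.

**Lemma 1:** For every vector $0\le a\le p$ and every $\varepsilon\in(0,1]$,
$$\Pr\big[a(S\setminus K)>(1+\varepsilon)\beta a(x)+\varepsilon\big]\le e^{-\varepsilon^2/(9\delta)}.$$

**Lemma 2:** In mode A, $\mathbb E\,\mathrm{cost}_n(S)\le3D_n+G_n$.

**Lemma 3:** In mode B with $g=0$, $\mathbb E\,\mathrm{cost}_n(S)\le1.9D_n$. In mode C with any $g\ge0$,
$$\mathbb E\,\mathrm{cost}_n(S)\le\xi^2D_n+\xi G_n .$$

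These bounds explain the constant $\rho_*$. Mode C multiplies every profile by about $\xi$. The constant-rate cost is quadratic, so it grows by $\xi^2$. The load-dependent cost loses one factor $\xi$ through the profile and another through Lemma 3. The delay grows by $1+2e^{-\xi}=\xi^2$.

## IV. Optimization Algorithms

### A. A linear relaxation

Fix a small $\varepsilon>0$. We try every value of each guessed quantity, return the cheapest placement found, and analyze the correct guess.

Guess $k=|S^*|$. For each of the two metrics $w$, guess a host $o_w$ minimizing $\pi_*^w$, and a number $F_w$ with $\pi_*^w(o_w)\le F_w\le(1+\varepsilon)\pi_*^w(o_w)$. There are polynomially many possibilities. Define

$$p_l=\frac13\Big(\frac1k+\sum_w\frac{w_{o_wl}}{F_w}\Big),$$

where $0/0=0$ and a positive number over $0$ is infinite. Then $p(S^*)\le1$. Summing the triangle inequality over $S^*$ gives, for every host $m$,

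$$k\,w_{mo_w}\le\pi_*^w(m)+\pi_*^w(o_w)\le2\pi_*^w(m).\tag{4}$$

Since also $F_w\le2\pi^w_*(m)$, whenever $p_l$ is finite we have

$$w_{ml}\le w_{mo_w}+w_{o_wl}\le6\,\pi_*^w(m)\,p_l.\tag{5}$$

Each algorithm will use some number $Z$ of side constraints. Put $\delta=\varepsilon^2/(9\lceil\ln(Z/\varepsilon)\rceil)$ and $\eta=\varepsilon\delta/33$. Guess the set
$$B=\{c\}\cup\{l\in S^*:p_l>\eta\},$$
which has at most $1+1/\eta$ elements. Let $U=\{l\notin B:p_l\le\eta\}$, so that $S^*\subseteq B\cup U$.

A *test* is a pair $(a,\tau)$ with $a\ge0$, $a(S^*)\le\tau$, and $a_l\le6\tau p_l$ on $U$. Given $Z$ tests, our linear program (LP) ranges over fractional placements $(x,y)$ on $B\cup U$ such that

$$x_l=1\ \ (l\in B),\qquad\sum_{l\in U}p_lx_l\le1,\qquad a(x)\le\tau\ \text{ for every test}.$$

The optimal placement and its assignment are feasible. We round an LP solution by Algorithm 1, with weights $p$ on $U$ and zero on $B$, and add $B$ to the output $S$.

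**Lemma 4:** With probability at least $1-\varepsilon$, every test satisfies $a(S)\le(1+13\varepsilon)\beta\tau$.

*Proof:* The case $\tau=0$ is immediate. Otherwise apply Lemma 1 to $a/(6\tau)$ restricted to $U$. Except with probability $\varepsilon/Z$, the hosts of $S$ outside $K\cap U$ contribute at most $(1+\varepsilon)\beta\tau+6\varepsilon\tau$. Those in $K\cap U$ contribute at most $6\tau\eta|K|\le6\varepsilon\tau$. ∎

Conditioning on this event multiplies any nonnegative expectation by at most $1/(1-\varepsilon)$. By Markov's inequality and repetition, it thus suffices to bound the expected cost on this event. We rescale $\varepsilon$ at the end.

### B. Polynomial-time solution

**Theorem 1:** For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm for metric ECP finds, with high probability, a placement of cost at most $(3+\varepsilon)J^*$. If $w^{dep}$ is uniform, it finds one of cost at most $(2+\varepsilon)J^*$.

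*Proof:* Use three tests: the all-ones vector with bound $k$, and for each $w$ the vector $(w_{o_wl})_l$ with bound $F_w$. Let $\theta=1+13\varepsilon$. In mode A or B, on the event of Lemma 4,

$$\sum_{m\in S}\pi_S^{con}(m)\le2|S|\,\pi_S^{con}(o_{con})\le2\theta^2kF_{con}\le2\theta^2(1+\varepsilon)J^*_{con}.$$

In the general case, set $g_m=k\,w^{dep}_{mo_{dep}}+F_{dep}$. Then $\pi^{dep}_S(m)\le\theta g_m$ on the event, and $g_m\le(3+\varepsilon)\pi^{dep}_*(m)$ by (4). Minimize $\sum_n(3D_n+G_n)$ in the LP. The minimum is at most $3J_a^*+(3+\varepsilon)J^*_{dep}$. Rounding in mode A gives expected cost at most $(3+O(\varepsilon))J^*$ by Lemma 2.

If $w^{dep}$ is uniform, the load-dependent cost is proportional to $|S|-1$ under every assignment. For $k=1$ we have $S=S^*$. For $k\ge2$ we have $|S|-1\le(1+26\varepsilon)(k-1)$. Set $g=0$, minimize $\sum_nD_n$, and round in mode B. Lemma 3 gives expected cost at most $(2+O(\varepsilon))J^*$. ∎

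### C. Quasi-polynomial-time solution

With more time, we can guess the whole profile.

**Theorem 2:** For every $\varepsilon\in(0,1)$, a randomized algorithm for metric ECP finds, with high probability and in time $N^{O(\varepsilon^{-3}\log(N/\varepsilon))}$, a placement of cost at most $(\rho_*+\varepsilon)J^*$.

*Proof:* Draw $l\in S^*\setminus B$ with probability $p_l$, and draw nothing with the remaining probability. For given $w$ and $m$, consider the variable $w_{ml}/p_l$, taken as zero if nothing is drawn. Its mean is $\pi^w_*(m)-\pi^w_B(m)$, and by (5) it lies in $[0,6\pi_*^w(m)]$.

By Hoeffding's inequality, some list of $O(\varepsilon^{-2}\log N)$ draws estimates every $\pi_*^w(m)$ within relative error $\varepsilon$. Guess this list. Dividing the estimates by $1-\varepsilon$ gives numbers with
$$\pi_*^w(m)\le E^w(m)\le(1+3\varepsilon)\pi_*^w(m).$$

For every $w$ and $m\in\mathcal H$, use the vector $(w_{ml})_l$ with bound $E^w(m)$. It is a test by (5). Set $g_m=\xi E^{dep}(m)$, minimize $\sum_n(\xi^2D_n+\xi G_n)$, and round in mode C.

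The LP minimum is at most $\xi^2(1+3\varepsilon)(J_a^*+J_{dep}^*)$. On the event of Lemma 4, $\pi^{dep}_S(m)\le(1+13\varepsilon)g_m$. Lemma 3 therefore bounds the expectation of the first sum in (1) by $(\xi^2+O(\varepsilon))(J_a^*+J^*_{dep})$.

On the same event, $\pi_S^{con}\le\theta\pi_*^{con}$ on all of $\mathcal H$, with $\theta=\xi+O(\varepsilon)$. By symmetry of $w^{con}$,

$$\sum_{m\in S}\pi_S^{con}(m)\le\theta\sum_{m\in S}\pi_*^{con}(m)=\theta\sum_{l\in S^*}\pi_S^{con}(l)\le\theta^2J_{con}^*.$$

The enumeration of $B$ dominates the running time. ∎

## V. Hardness Results

### A. The polynomial-time threshold

A *free game* has question sets $X,Y$, two answer sets, and a predicate $V(x,y,a,b)$. Its value is the largest fraction of $X\times Y$ accepted under answer functions $a(x)$ and $b(y)$. We use the following result of Aaronson, Impagliazzo and Moshkovitz [6, Section 6]. *Under the randomized ETH, for each fixed $\delta>0$, distinguishing free games of size $n$ and value $1$ from those of value at most $\delta$ takes randomized time $n^{(\log n)^{1-o(1)}}$.*

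**Theorem 3:** Under the randomized ETH, approximating metric ECP within a fixed $\rho<3$ takes time $N^{(\log N)^{1-o(1)}}$. This holds even if $w^{con}=w^{dep}$ is the hop distance of a graph and $d$ is a shortest-path delay on the same graph. For $\rho<2$, the same time bound holds for metric instances with $w^{dep}=0$.

*Proof:* Duplicating all questions of $Y$ equally often preserves the value, so assume $|Y|\ge|X|/\delta$. Assume also that every question pair has an accepted answer pair, since otherwise the value is not $1$.

*Ratio 3.* For each question create a *group*, consisting of a switch linked to one host per answer. To the switch of each $x\in X$ attach $R$ further nodes, which are not hosts. Links inside groups have delay zero. Link the hosts $(x,a)$ and $(y,b)$ whenever $V(x,y,a,b)=1$, and link the cloud to one switch of $X$. These links have delay $3R|X||Y|$.

The graph is connected and bipartite. The hop distance from $(x,a)$ to $(y,b)$ is $1$ for accepted answers and at least $3$ otherwise.

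If the value is $1$, place controllers at the answers of a perfect strategy. The delay is zero. Each controller on the $X$ side has profile at most $|Y|+2|X|+4\le(1+6\delta)|Y|$. All costs other than those of the attached nodes are independent of $R$. For a polynomially large $R$, the total is at most $(1+7\delta)R|X||Y|$.

Suppose the value is at most $\delta$. Assigning a node outside its group costs at least $3R|X||Y|$. If no node is so assigned, every group has a controller. Pick one for each $y$. For each $x$, pick the controller of its group with the least total hop distance to these. The picks form a strategy, so the attached nodes alone cost at least $(3-2\delta)R|X||Y|$.

*Ratio 2.* Create $k=|X||Y|$ groups, one per pair $(x,y)$, each with a host for every answer pair $(a,b)$. Let $d$ be zero inside a group and $2k^2$ otherwise. Distinct hosts $(x,y,a,b)$ and $(x',y',a',b')$ have $w^{con}=1$ if $V(x,y',a,b')=V(x',y,a',b)=1$. All other distinct pairs have $w^{con}=2$. This is a metric.

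A perfect strategy gives cost at most $k^2+4k$. Now suppose the value is at most $\delta$. A placement of cost below $2k^2$ has a controller in every group, and we pick one in each. For fixed $(y,x')$, the picks give answer functions of $x$ and of $y'$. Hence at most $\delta k^2$ ordered pairs of picks are at distance $1$, and the cost is at least $2k(k-1)-\delta k^2$.

Since $k\ge1/\delta$, a small $\delta$ gives both claims. ∎

### B. The NP-hardness threshold

The next proof adapts the argument of Guha and Khuller [7] to a quadratic opening cost.

**Theorem 4:** For every fixed $\rho<\rho_*$, approximating metric ECP within $\rho$ is NP-hard under Turing reductions, even with $w^{dep}=0$.

*Proof:* Approximating set cover on $n$ elements within $(1-\varepsilon)\ln n$ is NP-hard for every fixed $\varepsilon>0$ [8]. Guess the optimal cover size $k$. We may assume that it exceeds any given constant.

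Make each set a host, and treat the cloud as an empty set. Represent each still uncovered element by $R$ co-located nodes, $W$ nodes in all. A host and an element are at distance $1$ if the set contains the element, and $3$ otherwise. Distinct hosts are at distance $2$, as are distinct elements. Put $b=e^{-\xi}/\xi$ and $w^{con}_{ml}=bW/k^2$ for $m\ne l$.

The optimum is at most $W(1+b+b/k)+2|\mathcal H|$. Suppose a $\rho$-approximation chooses $\beta k$ sets and leaves a fraction $\varphi$ uncovered. Fix $\rho'\in(\rho,\rho_*)$. For large $k$ and polynomially large $R$,

$$1+2\varphi+b\beta^2\le\rho'(1+b).$$

The convex function $1+2e^{-\beta}+b\beta^2$ has its minimum $\rho_*(1+b)$ at $\beta=\xi$. So $\varphi\le e^{-\beta}-\eta$ for a constant $\eta\in(0,1)$. It follows that $\beta\le\beta_0=\ln(1/\eta)$ and
$$\varphi\le e^{-\beta-\eta}\le e^{-(1+\eta/\beta_0)\beta}.$$

Repeating on the uncovered elements gives a cover of size at most $k\big(\beta_0+\ln n/(1+\eta/\beta_0)\big)$. For large $n$, finding such a cover is NP-hard by [8]. ∎

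## VI. Related Work

Heller et al. [9] introduced controller placement, and Zhang et al. [10] studied the role of inter-controller traffic. Our model is that of [1]. Its savings guarantee needs uniform $w^{dep}$ but no triangle inequality. Soleymanifar et al. [11] gave clustering heuristics for closely related objectives.

Algorithm 1 builds on the iterative rounding of Byrka et al. [2]. The taper, and the potential (8) without its surcharge and dispersion terms, come from OpenAI's $(1+2/e+\varepsilon)$-approximation for $k$-median [3]. We follow the one-opening-at-a-time formulation and drift bookkeeping of Hajiaghayi, Mahdian and Mirrokni [4], who also use random augmentation to attain the facility location threshold $1.463$.

These works treat linear opening costs or a cardinality constraint. Folding our surcharges into their metric would give a factor $\xi^3\approx1.97$ on the load-dependent cost. Their comparison inequality does not cover surcharges, so we prove a different one and do not use theirs. Opening a few facilities in order to limit large updates also appears in [2], [3]. Here the theorem of [5] lets us do it once, in advance.

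Approximating a clique by a star is standard in min-sum clustering [12]. Guessing a logarithmic sample follows Lipton et al. [13]. Abboud et al. [14] treat far points separately in their quasi-polynomial scheme for max-sum dispersion.

## VII. Conclusion & Future Work

We located both approximation thresholds of metric ECP. NP-hardness ends at $\rho_*\approx1.571$. Under the randomized ETH, polynomial time begins at $3$, or at $2$ for uniform load-dependent costs.

Our algorithms have large exponents and are not meant for deployment as they stand. The lower bounds of Theorem 3 use different metrics for delay and overhead, and the polynomial-time threshold when all three costs are proportional remains open. So does the effect of controller capacities.

## Appendix A: Proof of Lemma 1

The *drift* of a quantity is its expected rate of change. All rates are bounded, so a nonnegative quantity with nonpositive drift is a supermartingale.

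We may take $a=0$ on $K$. A ring of $h$ lowers $a(z)$ by $A_h=\sum_ia_iz_iq_{hi}$. If $\ell_{ih}\ge\ell_{ih'}$ for some $h'\in K$, then $q_{hi}\le q_{h'i}\le\delta$ by (3). Together with (2), this gives $A_h\le2\delta$. Moreover,
$$\sum_h\tilde z_hA_h=\sum_h\tilde z_ha_h=a(z).$$

Let $Y$ be $(1+\varepsilon)a(z)$ plus the sum of $a_h$ over all rings so far, and let $\theta=\varepsilon/(9\delta)$. A ring changes $Y$ by $j_h=a_h-(1+\varepsilon)A_h$. We have $\theta j_h\le1$ and $j_h^2\le\delta a_h+8\delta A_h$. Hence

$$\sum_h\tilde z_h(e^{\theta j_h}-1)\le\sum_h\tilde z_h(\theta j_h+\theta^2j_h^2)\le\theta\,a(z)(9\theta\delta-\varepsilon)=0 .$$

So $e^{\theta Y}$ is a supermartingale, and $\mathbb E e^{\theta a(S)}\le e^{\theta(1+\varepsilon)a(x)}$ after step 3. Step 4 multiplies this expectation by at most
$$\exp\Big((\xi-1)\sum_ix_i(e^{\theta a_i}-1)\Big)\le e^{\theta(1+\varepsilon)(\xi-1)a(x)}.$$
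Markov's inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 2

Fix a node $n$ for the remaining appendices. Write $d_i=d_{ni}$ and $c_i=d_i+g_i$. Let $u_i=y_{ni}z_i/x_i\le z_i$, with $u_i=0$ if $x_i=0$. The remaining assignment $\omega=\sum_iu_i$ starts at one and tends to zero.

Put $X_{ij}=(2d_i+c_j-c_i)_+$. The triangle inequality gives $c_h\le c_i+\ell_{ih}$ and $\ell_{ij}\le X_{ij}$. So (3) yields

$$c_h\le c_i+r_i(1-Pq_{hi})\ \text{ if }q_{hi}>0,\qquad(1-q_{ji})r_i\le\frac{1-q_{ji}}{1-Pq_{ji}}X_{ij}.\tag{6}$$

For $P\le1/2$ and $q\in[0,1]$, the bound $q(1-q)/(2-q)\le3-2\sqrt2$ gives

$$\frac{1-q}{1-Pq}=1-q+\tau,\quad\text{where }\tau=\frac{Pq(1-q)}{1-Pq}\le\frac15\ \text{ and }\ (1-P)\tau\le0.09.\tag{7}$$

Let $\Lambda=1$ in mode A and $\Lambda=5/6$ otherwise, so that $\Lambda\tau\le1-\Lambda$ always. Define
$$\Gamma_i(b)=\max\{0,\ (b-c_i)/2,\ \Lambda(b-c_i-2d_i)\}.$$

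**Lemma 5:** In any state, if $b\ge\mathrm{cost}_n(S)$, then the expected cost of $n$ at the end of step 3 is at most $\Psi=b-\sum_iu_i\Gamma_i(b)$.

Lemma 2 follows by taking $b$ large in the initial state, where $\Psi=\sum_iy_{ni}(c_i+2d_i)$.

*Proof:* When $h$ rings, replace $b$ by $b'=\min(b,c_h)$. Since $\Psi\ge(1-\omega)b$, it suffices to show that $\Psi$ has nonpositive drift.

Only the hosts in $I=\{i:c_i<b\}$ contribute, and $i,j$ range over $I$ below. A ring of $h$ changes $\Psi$ by

$$\Big[b'-b+\sum_iu_i\big(\Gamma_i(b)-\Gamma_i(b')\big)\Big]+\sum_iu_iq_{hi}\Gamma_i(b').$$

The bracket is nonpositive, so we count it only for $h\in I$, at rate $u_h$.

For the last sum, fix $i$. The weights $\tilde z_hq_{hi}$ total one. A part $u_jq_{ji}$ has $b'=c_j$. The rest has total weight $1-u(I)+\sum_ju_j(1-q_{ji})$, and there $b'\le b_i:=\min(b,c_i+r_i)$ by (6). Collecting terms, the drift is at most

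$$\sum_iu_i\Big\{\Gamma_i(b)-(b-c_i)+\sum_ju_j(1-q_{ji})\big(\Gamma_i(b_i)-\Gamma_i(c_j)\big)\Big\}.$$

If $\Gamma_i(b)=(b-c_i)/2$, the inner sum is at most $\Gamma_i(b)$ and the brace is nonpositive. Otherwise, put $e=(c_j-c_i)_+\le b-c_i$. By (6) and (7),

$$(1-q_{ji})\big(\Gamma_i(b_i)-\Gamma_i(c_j)\big)\le\Lambda(1-q_{ji})(r_i-e)_+\le\Lambda(2d_i+\tau e).$$

This is at most $2\Lambda d_i+(1-\Lambda)(b-c_i)=b-c_i-\Gamma_i(b)$, so the brace is again nonpositive. ∎

## Appendix C: Proof of Lemma 3

Let $v=e^{-t}$, $P=P(v)$ and $\mu=2-2e^{-v}-4vP$. From the formula for $P$ we get $2P+vP'=e^{-v}$, and then

$$\mu=2v^2(P+P')\ge0,\qquad\mu'=-2vP',\qquad\mu+4(1+v)P+2vP'=2.$$

Set $\nu=0.042$, $\kappa=0.142$ and $\lambda=0.158$. With $b$ the current value of $\mathrm{cost}_n(S)$, define

$$\begin{aligned}\Phi={}&\sum_iu_ic_i+(1-\omega)b+\sum_iu_i(\mu d_i+\nu g_i)\\&+\sum_{i,j}u_iu_j\big[P(d_i+d_j)+\kappa(g_i+g_j)+\lambda(c_j-c_i)_+\big].\end{aligned}\tag{8}$$

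For the analysis, *mark* each ring of $h$ with probability $u_h/\tilde z_h$. At the first marked ring, of host $j$ say, freeze $\Phi$ at the value
$$c_j-\sum_iu_i(1-q_{ji})\Gamma_i(c_j).$$
By Lemma 5, this value bounds the conditional expected final cost. Before that moment, $\Phi\ge(1-\omega)b$. So if $\Phi$ has nonpositive drift, its initial value bounds the expected cost after step 3.

**1) The drift.** Assume $\omega>0$, as otherwise $\Phi=b$ cannot increase. Let $\mathbf E$ average over independent $i,j$ with distribution $u/\omega$. Put $\bar d=\mathbf Ed_i$, $\bar g=\mathbf Eg_i$, $q=q_{ji}$, $\bar q_i=\mathbf E_jq_{ji}$ and $\Gamma_{ij}=\Gamma_i(c_j)$.

Unmarked rings have rates $\tilde z_h-u_h$. For some $s_i\in[0,1]$,

$$\sum_h(\tilde z_h-u_h)q_{hi}=1-\omega\bar q_i,\qquad\sum_h(\tilde z_h-u_h)q_{hi}^2=s_i(1-\omega\bar q_i).$$

*The first two terms of (8).* An unmarked ring raises them by at most $\sum_iu_iq_{hi}(\min(b,c_h)-c_i)$. By (6), the total rate of increase is at most

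$$\sum_iu_i(1-\omega\bar q_i)\min\{b-c_i,\ r_i(1-Ps_i)\}\le\sum_iu_i\big[(1-\omega)(b-c_i)+\omega(1-\bar q_i)r_i(1-Ps_i)\big].$$

Marked rings replace these two terms by the frozen value, contributing
$$-(1-\omega)\sum_iu_i(b-c_i)-\omega^2\,\mathbf E(1-q)\Gamma_{ij}.$$
The sum of the two contributions is at most $\omega^2\,\mathbf E\big[(1-q)(r_i(1-Ps_i)-\Gamma_{ij})\big]$.

*The other terms.* Marked rings erase them at rate $\omega$. Unmarked rings lower $u_i$ at relative rate $1-\omega\bar q_i$. So the $\nu$- and $\lambda$-terms decay at relative rate at least one, and rings change the $\mu$-term at rate $-\mu(1+\omega)\omega\bar d+\mu\omega^2\mathbf Eqd_i$.

An unmarked ring of $h$ lowers $u_iu_j$ by a fraction at least $(q_{hi}-q_{hi}^2/2)+(q_{hj}-q_{hj}^2/2)$. So rings change the $P$-term at rate at most

$$-2P\omega^2(2+\omega)\bar d+P\omega^2\,\mathbf E\big[(s_i+(2-s_i)\omega q)(d_i+\bar d)\big].$$

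The same holds for the $\kappa$-term, with $\kappa,g$ in place of $P,d$.

The change of $\mu$ and $P$ with time contributes $2vP'(v-\omega)\omega\bar d$. By the identities for $\mu$,
$$\mu(1+\omega)+2P\omega(2+\omega)-2vP'(v-\omega)=\omega(2+\sigma),\qquad\text{where }\sigma=\frac{2P(\omega-v)^2}{\omega}.$$

Put $\chi=(s_i+(2-s_i)q)/2\in[0,1]$. The drift divided by $\omega^2$ is at most

$$\begin{aligned}&\mathbf E\big[(1-q)(r_i(1-Ps_i)-\Gamma_{ij})+\mu qd_i-\lambda(c_j-c_i)_+\big]\\&+\mathbf E\big[(s_i(1-\omega)+2\omega\chi)\big(P(d_i+\bar d)+\kappa(g_i+\bar g)\big)\big]\\&-(2+\sigma)\bar d-\big(\nu/\omega+2\kappa(2+\omega)\big)\bar g.\end{aligned}\tag{9}$$

**2) Reduction to one inequality.** Define

$$\begin{gathered}T=2P\omega,\qquad R=P(1-\omega),\qquad\hat T=\min(T,\,0.58-R),\qquad\hat\sigma=\sigma-(T-\hat T),\\ \kappa_1=2\kappa\omega,\qquad\kappa_2=\kappa(1-\omega),\qquad C=\nu/\omega+\kappa(3+\omega).\end{gathered}$$

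In the second line of (9) we make three substitutions:

- We bound the coefficient of $g_i$ by $\kappa(1+\omega)$.
- We write $s_i(R\bar d+\kappa_2\bar g)=\mathbf E_j\,s_i(Rd_j+\kappa_2g_j)$.
- We use $\chi T\bar d\le\chi\hat T\bar d+(T-\hat T)\bar d$.

We then apply (6) and maximize over $q$ and $s_i$ separately for each pair. The expression is affine in $s_i$, so only $s_i\in\{0,1\}$ matters. With

$$M(X,Q)=\max_{0\le q\le1}\Big(\frac{1-q}{1-Pq}X+qQ\Big),\qquad\alpha=\mu+2P\max(\omega,v),\qquad A=\mu+T/2,$$

the two cases are bounded by

$$\begin{aligned}f^0_{ij}(L)&=M(X_{ij},\ \alpha d_i+L+\Gamma_{ij})-\Gamma_{ij},\\ f^1_{ij}(L)&=Pd_i+Rd_j+\kappa_2g_j+\tfrac L2+M\big((1-P)X_{ij},\ Ad_i+\tfrac L2+\Gamma_{ij}\big)-\Gamma_{ij},\end{aligned}$$

evaluated at $L=\hat T\bar d+\kappa_1\bar g$. Let $f_{ij}=\max(f^0_{ij},f^1_{ij})$. The drift is nonpositive by the following lemma, proved in Appendix D.

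**Lemma 6:** For all $v,\omega\in(0,1]$ and every finite distribution of nonnegative pairs $(d_i,g_i)$,
$$\mathbf Ef_{ij}(\hat T\bar d+\kappa_1\bar g)\le(2+\hat\sigma)\bar d+C\bar g+\lambda\,\mathbf E(c_j-c_i)_+ .$$

**3) The final cost.** Let $m(r)=\sum_{i:c_i\le r}y_{ni}$. Integrals below run over $r\ge0$, so $\int(1-m)=D_n+G_n$. Since $\mu+2P=2/e$ at $v=1$, the initial potential is

$$\Phi_0=D_n+G_n+\tfrac2eD_n+0.326\,G_n+\lambda\int m(1-m).$$

For $g=0$ this is at most $(1+2/e+\lambda)D_n\le1.9D_n$, which proves the claim for mode B.

Let $\varphi(r)$ be the probability that the cost exceeds $r$ after step 3. We claim that $\varphi\le1-m/2$. Consider the quantity that equals $1-\frac12\sum_{c_i\le r}u_i$ until a host with $c_i\le r$ rings, and zero afterwards. Such rings lower it at rate at least $\frac12\sum_{c_i\le r}u_i$, and the decay of $u$ raises it at no greater rate. The claim follows.

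Put $\zeta=\xi-1$. Step 4 misses all hosts with $c_i\le r$ with probability at most $e^{-\zeta m(r)}$. Hence

$$\mathbb E\,\mathrm{cost}_n(S)\le\int\varphi\,e^{-\zeta m}\le e^{-\zeta}\Big(\Phi_0+\int(1-\tfrac m2)(e^{\zeta(1-m)}-1)\Big).$$

The function $h(s)=(e^{\zeta s}-1)/s$ satisfies $h\ge\zeta$ and $h'\ge\zeta^2/2$. Therefore
$$(1-\tfrac m2)\,h(1-m)\le h(1)-m\zeta(1+\zeta)/2\le h(1)-\lambda m.$$
The last integral is thus at most $(e^\zeta-1)(D_n+G_n)-\lambda\int m(1-m)$. We conclude that

$$\mathbb E\,\mathrm{cost}_n(S)\le(1+2e^{-\xi})D_n+(1+0.326e^{-\zeta})G_n\le\xi^2D_n+\xi G_n,$$

because $\zeta e^\zeta>0.3264$. ∎

## Appendix D: Proof of Lemma 6

We reduce the lemma to an inequality for two hosts, and then by convexity to eight explicit pairs.

**1) Properties of $M$.** The function $M$ is convex and positively homogeneous, hence subadditive. It is nondecreasing in $X$, $Q$ and $P$, and 1-Lipschitz in $Q$. We have $M(1,Q)=1$ for $Q\le1-P$. Maximizing over all positive values of $1-Pq$ gives

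$$M(1,Q)\le1+\big(\sqrt Q-\sqrt{1-P}\big)^2/P.\tag{10}$$

Taking $P=1/2$, we obtain the following bounds for every $P\le1/2$.

| $Q$ | 0.725 | 0.761 | 1.08 | 1.12 | 1.341 |
|---|---|---|---|---|---|
| $M(1,Q)\le$ | 1.042 | 1.055 | 1.221 | 1.247 | 1.407 |

By (7),
$$M((1-P)X,Q)\le\max\{(1-P)X,\ Q\}+0.09X.\tag{11}$$

In our range, $0.26<P\le1/2$. By (10), the chord of $M(1,\cdot)$ from $1-P$ to $0.8$ has slope at most $0.6/(\sqrt{0.8}+\sqrt{0.5})^2<1/4$. Hence

$$M(2,Q)\le2+\tfrac14(Q+2P-2)_+\qquad\text{for }Q\le1.6.\tag{12}$$

**2) Properties of the parameters.** We claim:

- (a) $\alpha\le1$ and $A\le(1-P)\alpha$.
- (b) $\kappa_1\le\hat T\le6\kappa_1$, $\ \kappa_2\le R\le6\kappa_2$, and $R+\hat T/2\le P$.
- (c) $\hat T+R\le0.58\le C$ and $C\ge0.326+\kappa_1+\kappa_2$.
- (d) $\alpha+\hat T+2R\le1.341+\hat\sigma$.
- (e) $M(2,\alpha+0.58)\le2+\hat\sigma$. In particular, $\hat\sigma\ge0$.

For (a), the function $\mu+2P$ starts at $1$ and has derivative $2(1-v)P'\le0$. Also $\mu\le v^2/3\le v(1-2P)$, because convexity of $P$ gives $1-2P\ge0.47v$. So $(1-P)\alpha-A\ge P(v(1-2P)-\mu)\ge0$.

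Claims (b) and (c) follow from the definitions and from $C\ge3\kappa+2\sqrt{\nu\kappa}>0.58$.

Claim (d) says that $\alpha+2P-\sigma\le1.341$. By (12), claim (e) follows from
$$\tfrac14(\alpha+2P-1.42)_++(P(1+\omega)-0.58)_+\le\sigma .$$
In both inequalities, the case $\omega<v$ follows from the case $\omega=v$, where $\sigma=0$. For $\omega\ge v$ we have $\alpha+2P=\mu+2P(1+\omega)$, so it suffices to prove

$$\begin{aligned}P(1+\omega)-\sigma&\le E_1:=P\cdot(1+1.172v)&&\le0.58,\\ \tfrac32P(1+\omega)+\tfrac\mu4-\sigma&\le E_2:=P\cdot(1.72+1.6v)+\tfrac\mu4&&\le0.935,\\ 2P(1+\omega)+\mu-\sigma&\le E_3:=2P\cdot(1+2v-v^2)+\mu&&\le1.341.\end{aligned}$$

The left inequalities follow from $\omega\le1$ and $\sigma\ge2P((2r-r^2)\omega-2rv)$, with $r=1-1/\sqrt2$, $r=0.4$ and $r=1-v$ respectively.

For the right inequalities, the integral defining $P$ gives $-P'\le\frac23P$ and $P''\le-\frac34P'$. The three functions are therefore concave on $[0,1]$:

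$$\begin{aligned}E_1''&=(1+1.172v)P''+2.344P'<0,\\ E_2''&=(1.72+1.1v)P''+2.7P'<0,\\ E_3''&=2(1+v-v^2)P''+(6-8v)P'-4P<0.\end{aligned}$$

One tangent bounds each of them as required.

| Function | $v$ | Value below | Derivative in |
|---|---|---|---|
| $E_1$ | 0.75 | 0.5792 | $(0,0.001)$ |
| $E_2$ | 0.75 | 0.9327 | $(0,0.005)$ |
| $E_3$ | 0.6 | 1.3359 | $(0,0.012)$ |

**3) Reduction to two hosts.** Put $L_i=\hat Td_i+\kappa_1g_i$ and $\bar L=\mathbf EL_i$. We will show that for any two hosts $1,2$ and each $L\in\{L_1,L_2\}$,

$$f_{12}(L)+f_{21}(L)+\max(L_1,L_2)-L\le(2+\hat\sigma)(d_1+d_2)+C(g_1+g_2)+\lambda|c_1-c_2|.\tag{13}$$

To see that this suffices, let $\psi_i=1$ if $L_i<\bar L$ and $\psi_i=0$ otherwise. Consider
$$f_{12}(\bar L)+f_{21}(\bar L)+\psi_1(L_2-\bar L)+\psi_2(L_1-\bar L).$$

Each $f_{ij}$ is convex in $L$, with slopes in $[0,1]$. As a function of $\bar L$, the displayed expression is therefore nondecreasing up to $\min(L_1,L_2)$, convex between $L_1$ and $L_2$, and nonincreasing beyond $\max(L_1,L_2)$. So it is at most the larger of the two left sides of (13). Now average over independent hosts $1,2$. The $\psi$-terms have mean zero, and the lemma follows.

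**4) Reduction to eight pairs.** Assume $\Delta=c_2-c_1\ge0$. Then $\Gamma_{21}=0$. Also $\Gamma_{12}=\Delta/2$ on the cone $\Delta\le5d_1$, and $\Gamma_{12}=\frac56(\Delta-2d_1)$ on the cone $\Delta\ge5d_1$.

On each cone, and for each choice of $L$, the left side of (13) is convex and homogeneous in $(d_1,g_1;d_2,g_2)$, while the right side is linear. It suffices to check generators of the cones. The triple $(d_1,g_1,\Delta)$ is generated by $(1,0,0)$, $(0,1,0)$, $(1,0,5)$ on the first cone, and by $(0,1,0)$, $(1,0,5)$, $(0,0,1)$ on the second. For each triple, we may take $d_2=0$ or $g_2=0$. This leaves eight pairs.

We use two observations repeatedly:

- If $d_i=X_{ij}=0$, then $f_{ij}\le L+Rd_j+\kappa_2g_j$.
- By (a), $M((1-P)X,A+L/2)\le(1-P)M(X,\alpha+L)$.

**Pair $(1,0;1,0)$.** Here $L=\hat T$. By (e), $f^0\le2+\hat\sigma$. By (b), $f^1\le2P+(1-P)(2+\hat\sigma)\le2+\hat\sigma$.

**Pair $(0,1;0,1)$.** Both terms are at most $\kappa_1+\kappa_2\le C$.

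**Pairs $(1,0;0,1)$ and $(0,1;1,0)$.** These are mirror images, so take the first. We have $L\le\hat T$ and $\kappa_2\le R$, so $f_{12}\le2+\hat\sigma$ as for $(1,0;1,0)$. Also $f_{21}+\hat T-L\le R+\hat T\le C$.

**Pair $(0,0;0,1)$.** Here $L\le\kappa_1\le0.284$ and $\Gamma_{12}=5/6$. We have $f_{12}^0\le M(1,1.12)-5/6\le0.414$, and (11) gives $f^1_{12}\le\kappa_2+\kappa_1+0.09$. Since $f_{21}=L$, the left side of (13) is at most $0.414+\kappa_1+\kappa_2\le C+\lambda$.

**Pair $(0,0;1,0)$.** We prove (13) with $\Gamma_{12}$ lowered to $1/2$, which can only increase $f_{12}$. The right side is $2.158+\hat\sigma$.

For $L=0$, we have $f_{12}\le\frac12+R$ by (11), and $f_{21}\le M(1,\alpha)$. By (c) and (d),
$$M(1,\alpha)\le M(1,0.761)+\hat\sigma+0.58-\hat T-R.$$
The left side is therefore at most $2.135+\hat\sigma$.

For $L=\hat T$, we have $f_{12}^0\le M(1,1.08)-\frac12\le0.721$ and $f^1_{12}\le\max(\frac12,R+\hat T)+0.09\le0.67$. By (d), $f_{21}^0\le1.407+\hat\sigma$. Since $P+A\le R+\alpha$, (11) and (d) give
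$$f_{21}^1\le\max\{1+\hat T/2,\ R+\alpha+\hat T\}+0.09\le1.431+\hat\sigma.$$
The left side is at most $2.152+\hat\sigma$.

**Pair $(1,0;6,0)$.** This is $(1,0;1,0)+5\,(0,0;1,0)$. Both summands were checked with $\Gamma_{12}=\Delta/2$, so subadditivity applies.

**Pair $(1,0;0,6)$.** Here $\Gamma_{12}=2.5$, $X_{12}=7$ and $L\le6\kappa_1\le1.704$. We have $f_{21}+6\kappa_1-L\le R+6\kappa_1$. By (c), it remains to show that $f_{12}+R\le4.746+\hat\sigma+6\kappa_2$. Subadditivity gives
$$f^0_{12}\le M(2,\alpha+0.58)+5M(1,0.725)-2.5\le4.71+\hat\sigma,$$
and $R\le6\kappa_2$. Finally, using (11), $R+3\kappa_1\le0.852$ and $P+A\le1$,
$$f_{12}^1+R-6\kappa_2\le0.852+\max\{7-6P,\ 4.352\}+0.63-2.5<4.5 .$$

This proves (13), and with it Lemma 6. ∎
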